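# Empirical phi-divergence tests in misspecified moment models: a chi-square bound with $2p-1$ degrees of freedom and the special role of empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with $p$ parameters and $r$ moment restrictions may be both misspecified and poorly identified. We study the empirical phi-divergence statistic for the first-order condition of a pseudo-true value. When this value is defined by empirical likelihood, the statistic is asymptotically dominated by a chi-square law with $2p-1$ degrees of freedom, for every fixed $r$. The bound is uniform over classes of distributions whose population weights exist and obey fixed moment and non-degeneracy bounds, which in practice means bounded estimating functions. Neither correct specification nor identification is assumed, and for $r>p$ no smaller integer works. For every other smooth generalized empirical likelihood, and for exponentially tilted empirical likelihood, the statistic can be of order $r$ when the Jacobian is rank deficient. These methods recover the bound under additional non-degeneracy conditions. We also obtain a test that is valid uniformly over the above classes and loses no local power in correctly specified, strongly identified models.

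## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from an unknown distribution $F$. A parameter $\theta\in\Theta\subset\mathbb R^p$ is linked to $F$ by $r\ge p$ restrictions

$$\mathrm E_F[g(X,\theta)]=0. \tag{1}$$

It can be estimated by empirical likelihood (EL; Qin and Lawless (1994)), by exponential tilting (ET; Kitamura and Stutzer (1997)), by another generalized empirical likelihood (Newey and Smith (2004)), or by exponentially tilted empirical likelihood (ETEL; Schennach (2007)). When (1) has no solution the model is misspecified. Each method then has its own target, called its pseudo-true value.

Balakrishnan et al. (2015) constructed empirical $\phi$-divergence tests of $\theta=\theta_0$ from the EL estimator. Felipe et al. (2015) extended them to ET and ETEL, and asked which estimator and which divergence best protect the significance level from misspecification. Their simulations favour ET and ETEL over EL, but the level is not controlled. In one of their designs, with $n=1000$, the nominal $0.05$ tests based on ETEL have levels between $0.176$ and $0.419$.

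At a well identified pseudo-true value one can use sandwich variances or the bootstrap; see Hall and Inoue (2003), Schennach (2007), Lee (2016) and Hansen and Lee (2021). The tests of Kleibergen (2005) and Guggenberger and Smith (2005) dispense with identification, but require (1) to hold. The closest work is Kleibergen and Zhan (2025), who address both difficulties for the continuous updating estimator. They observe that its first-order condition is a product of two factors with asymptotically independent estimators. They propose a score statistic and report a $\chi^2_p$ bound for it, derived with moments and Jacobians of order $n^{-1/2}$. We take from them the idea of testing the first-order condition.

For likelihood ratio and divergence statistics, the obstacle is that this hypothesis has singular points. The usual chi-square limit can fail at such points (Drton (2009)), and bounds that require bounded curvature (Andrews and Mikusheva (2016)) do not apply near them.

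In this paper we consider the smallest $\phi$-divergence between the sample and a reweighting of it that satisfies the first-order condition. Condition 1 below concerns only the existence, moments and non-degeneracy of the population weights and estimating functions. Under it we prove the following, for every $\phi$.

1. For the EL pseudo-true value, $\chi^2_{2p-1}$ critical values are uniformly asymptotically valid, under local or global misspecification and for any strength of identification (Theorem 7).
2. For $r>p$, the integer $2p-1$ cannot be reduced (Theorem 11). The usual $\chi^2_p$ calibration is therefore uniformly valid only for $p=1$.
3. Among smooth generalized empirical likelihoods and ETEL, only EL admits a bound free of $r$. ET, ETEL and all Cressie–Read methods other than EL need at least $r-1$ degrees of freedom (Theorem 12). They obey the bound $2p-1$ under further non-degeneracy conditions (Theorem 9).

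This does not conflict with the known fragility of EL for unbounded $g$ (Schennach (2007)). There the population EL weights typically do not exist, and Condition 1 fails.

Section 2 describes the pseudo-true values. Section 3 introduces the statistics and treats the regular cases. The uniform bounds are proved in Section 4 and their converses in Section 5. Section 6 concludes, and the lemmas are proved in the Appendix.

## 2. Tilted estimators and their pseudo-true values

A *tilting function* is a $C^\infty$ map $\omega:I\to(0,\infty)$, on an open interval $I\ni0$, with $\omega'>0$ and $\omega(0)=\omega'(0)=1$. Put $\rho(v)=\int_0^v\omega$. The corresponding pseudo-true value minimizes

$$L_\omega(\theta,F)=\sup_t\ \{-\mathrm E_F\,\rho(t^Tg(X,\theta))\},$$

where $t$ ranges over the vectors with $t^Tg(X,\theta)\in I$ almost surely. The family of Cressie and Read (1984) corresponds to

$$\omega_\lambda(v)=\{1-(\lambda+1)v\}^{-1/(\lambda+1)},\qquad \omega_\lambda'/\omega_\lambda^2=\omega_\lambda^{\lambda}. \tag{2}$$

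EL is the case $\omega_0(v)=1/(1-v)$, and ET is the limit $\omega_{-1}(v)=e^v$.

Fix $\theta_0$, and write $g=g(X,\theta_0)$ and $G=\partial g(X,\theta_0)/\partial\theta^T$. The multiplier $t=t(F)$ and the tilted distribution $Q=Q(F)$ are defined by

$$\mathrm E_F[\omega(t^Tg)g]=0,\qquad dQ=\frac{\omega(t^Tg)}{\mathrm E_F\,\omega(t^Tg)}\,dF. \tag{3}$$

By strict convexity of $\rho$, there is at most one $t$ when the support of $g$ spans $\mathbb R^r$. When differentiation under the expectation is allowed, the gradient of $L_\omega$ at $\theta_0$ is a negative multiple of

$$\Psi_\omega(F)=(\mathrm E_QG)^Tt. \tag{4}$$

ETEL uses $\omega(v)=e^v$ in (3) and minimizes the Kullback–Leibler divergence $\log\mathrm E_Fe^{t^Tg}-t^T\mathrm E_Fg$ between $F$ and $Q$. Put

$$\Omega=\mathrm E_Q[gg^T],\qquad \kappa=-\Omega^{-1}\mathrm E_Fg,\qquad R(f)=\mathrm E_Ff-\mathrm E_Q[(1-g^T\kappa)f].$$

Note that $R(1)=0$ and $R(g)=0$. Since $\partial t/\partial\theta^T=-\Omega^{-1}(\mathrm E_QG+\mathrm E_Q[g\,t^TG])$, the gradient of the ETEL criterion is minus

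$$\Psi_{ETEL}(F)=(\mathrm E_QG)^T\kappa+R(G)^Tt. \tag{5}$$

We shall also use the following consequence of (3):

$$\Omega\kappa=\bar\Omega t,\qquad \bar\Omega=\mathrm E_F\Big[gg^T\int_0^1e^{s\,t^Tg}\,ds\Big]. \tag{6}$$

Let $\ell$ denote either a tilting function or ETEL. We test

$$H_0:\ \Psi_\ell(F)=0. \tag{7}$$

This holds if $\theta_0$ solves (1), or if it is an interior pseudo-true value at which the above differentiation is valid. The pseudo-true value need not be unique.

## 3. Empirical phi-divergence test statistics for pseudo-true values

Let $\phi$ be convex on $(0,\infty)$ and twice continuously differentiable near $1$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. For a positive probability vector $q$ let $F_q=\sum_iq_i\delta_{X_i}$, with expectation $\mathrm E_q$. Let $u=(1/n,\dots,1/n)^T$. Define

$$\mathcal D(q)=\frac{2n}{\phi''(1)}\sum_{i=1}^nq_i\,\phi\Big(\frac{u_i}{q_i}\Big),\qquad U_n=U_n^{\phi,\ell}=\inf\{\mathcal D(q):\Psi_\ell(F_q)=0\}. \tag{8}$$

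The infimum runs over those $q$ for which $t(F_q)$ exists and is unique. For $\ell=\omega$, this is the usual empirical $\phi$-divergence statistic for the estimating functions $\omega(t^Tg)(g^T,t^TG)^T$, minimized over $t$.

**Condition 1.** We write $F\in\mathcal F_K$ if the following hold.

i) There is a vector $h=h(X)$ of dimension at most $rp$ such that, almost surely, $G=A_0+A_1(g)+A_2(h)$. Here $A_0$ is a matrix and $A_1,A_2$ are linear maps, all of norm at most $K$. These objects may depend on $F$. Put $Y=(1,g^T,h^T)^T$.

ii) The multiplier $t$ exists and $\|t\|\le K$. Almost surely, $s^Tg\in I$ for all $\|s-t\|\le1/K$. Moreover $\mathrm E_F\Lambda^3\le K$, where

$$\Lambda=\|Y\|^4\sup_{\|s-t\|\le1/K}(1+\omega+\omega'+|\omega''|)(s^Tg).$$

iii) The eigenvalues of $\mathrm E_F[\min\{1,\omega^2(t^Tg),\omega'(t^Tg)\}\,YY^T]$ are at least $1/K$.

One can take $h=\operatorname{vec}G$ when $(g,\operatorname{vec}G)$ has a nonsingular covariance matrix. Otherwise the redundant entries are omitted. For EL, the basic example is that of bounded $Y$ and bounded population weights, in line with the boundedness assumed by Chen et al. (2007) and Lee (2016). The condition does not require $\mathrm E_Fg$ to be small. It says nothing about the rank of the expected Jacobian or about the Hessian of the criterion.

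Uniform statements are proved along arbitrary sequences $F_n\in\mathcal F_K$, with $p$ and $r$ fixed. Passing to subsequences, we may take the dimension of $h$ to be constant. Write $\mathrm E=\mathrm E_{F_n}$, $t_n=t(F_n)$ and

$$\mathcal Q_n(C)=\Big\{q:\sum_i(nq_i-1)^2\le C\Big\}.$$

All $o_p$ and $O_p$ terms involving $q$ are uniform on $\mathcal Q_n(C)$, for every fixed $C$. By the Chebyshev and Cauchy–Schwarz inequalities,

$$\mathrm E_qf_n-\mathrm Ef_n=O_p\big(n^{-1/2}(\mathrm Ef_n^2)^{1/2}\big). \tag{9}$$

Call a functional $\gamma$ *linearizable* if, with probability tending to one, $\gamma(F_q)$ is defined and continuous on $\mathcal Q_n(C)$, and

$$\gamma(F_q)=\gamma(F_n)+\mathrm E_q\psi_\gamma+O_p(n^{-1}).$$

The influence function $\psi_\gamma$ may depend on $n$, and must have mean zero and bounded third moments.

**Lemma 2.** Let $F_n\in\mathcal F_K$ and $b=\mathrm E_Qh$.

a) The functionals $t$, $\Psi_\ell$ and $\mathrm E_Qf$, for $f$ a polynomial of degree at most two in $Y$, are linearizable. For ETEL, so are $\kappa$, $\bar\Omega$ and $R(h)$. With $\omega,\omega'$ evaluated at $t_n^Tg$, $J=\mathrm E[\omega'gg^T]$ and $\tilde f=f-\mathrm E_Qf$,

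$$\psi_t=-J^{-1}\omega g,\qquad \psi_{\mathrm E_Qf}=\frac{\omega\tilde f+\mathrm E[\omega'\tilde fg^T]\psi_t}{\mathrm E\omega}. \tag{10}$$

b) The eigenvalues of the covariance matrix $\Sigma_n$ of $(\psi_t,\psi_b)$ are bounded away from $0$ and $\infty$.

c) For ETEL, if $t_n\to0$, then $\bar\Omega-\Omega\to0$ and $R(h)\to0$ at $F_n$. Also $\psi_\kappa-\psi_t$ and $\psi_{R(h)}$ tend to zero in mean square.

d) If $\mathrm Eg=O(n^{-1/2})$, then $t_n=O(n^{-1/2})$ and

$$\sqrt n\,t(F_q)=-(\mathrm E\,gg^T)^{-1}\sqrt n\,\mathrm E_qg+o_p(1).$$

For ETEL the same expansion holds for $\kappa$.

**Lemma 3.** Let $\psi=\psi_n(X)$ have mean zero, covariance tending to the identity, and bounded third moments. Put $z(q)=\sqrt n\,\mathrm E_q\psi$ and $Z_n=z(u)$, so that $Z_n$ converges in law to a standard normal vector $Z$.

a) Each set $\{q:\mathcal D(q)\le C\}$ is contained in some $\mathcal Q_n(C')$, with $C'$ free of $n$. Uniformly on the former set, $\|z(q)-Z_n\|^2\le\mathcal D(q)+o_p(1)$.

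b) Let $\beta_n(q)=z(q)+o_p(1)$ be continuous in $q$. Let $\mathcal V_n$ be nonrandom sets with $\operatorname{dist}(0,\mathcal V_n)$ bounded. Suppose that on each $\mathcal Q_n(C)$, with probability tending to one, $\Psi_\ell(F_q)=0$ if and only if $\beta_n(q)\in\mathcal V_n$. Then

$$U_n=\operatorname{dist}^2(Z_n,\mathcal V_n)+o_p(1).$$

c) Let $\Xi$ be continuous with $\Xi(0)=0$. Suppose that $M_n\Psi_\ell(F_q)=\Xi(z(q))+o_p(1)$ for some matrices $M_n$. Then, for every $c>0$,

$$\liminf_nP(U_n>c)\ge P\{\operatorname{dist}^2(Z,\Xi^{-1}(0))>c\}.$$

Expansions of this kind are familiar for regular functionals; see Owen (1990), Bertail (2006) and Duchi et al. (2021). We need the present form because our sets $\mathcal V_n$ have no uniform smoothness.

Let $W(F)$ be the covariance matrix of the influence function $\psi_\Psi$ of $\Psi_\ell$ at $F$.

**Theorem 4.** Let $F_n\in\mathcal F_K$ and $W_n=W(F_n)$.

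a) Under (7), $U_n\to\chi^2_p$ in law if $\liminf\lambda_{\min}(W_n)>0$. For a tilting function it suffices that $n\lambda_{\min}(W_n)\to\infty$.

b) If $\sqrt n\,\|\Psi_\ell(F_n)\|\to\infty$, then $U_n\to\infty$ in probability.

c) Suppose that $\mathrm Eg=O(n^{-1/2})$, $\mathrm E\,gg^T\to S_{11}$, and $\mathrm EG\to S_{12}$ with $S_{12}$ of rank $p$. Put $V=(S_{12}^TS_{11}^{-1}S_{12})^{-1}$ and $\bar g=\mathrm E_ug$. Then

$$U_n=n\,\bar g^TS_{11}^{-1}S_{12}VS_{12}^TS_{11}^{-1}\bar g+o_p(1).$$

In particular, if $\sqrt n\,\mathrm Eg\to-S_{12}\Delta$, the limit law is $\chi^2_p(\Delta^TV^{-1}\Delta)$.

**Proof.** For a), apply Lemma 3 b) with $\beta_n=\sqrt n\,W_n^{-1/2}\Psi_\ell(F_q)$ and $\mathcal V_n=\{0\}$. The remainder is $O_p(\{n\lambda_{\min}(W_n)\}^{-1/2})$. The third moments of $W_n^{-1/2}\psi_\Psi$ are clearly bounded in the first case. For a tilting function, (3) and Condition 1 i) give

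$$\Psi_\omega=(A_0+A_2(b))^Tt, \tag{11}$$

both at $F_n$ and at every $F_q$. Hence $W_n^{-1/2}\psi_\Psi$ is a linear function of $(\psi_t,\psi_b)$ with identity covariance. Its coefficients are bounded by Lemma 2 b).

For b), note that $\Psi_\ell(F_q)=\Psi_\ell(F_n)+O_p(n^{-1/2})$ and use Lemma 3 a).

For c), Lemma 2 gives $\sqrt n\,\Psi_\ell(F_q)=-S_{12}^TS_{11}^{-1}\sqrt n\,\mathrm E_qg+o_p(1)$. Put $\Pi=V^{1/2}S_{12}^TS_{11}^{-1}$ and $\nu_n=\sqrt n\,\Pi\,\mathrm Eg$. Apply Lemma 3 b) with $\psi=\Pi(g-\mathrm Eg)$, $\beta_n=-\sqrt n\,V^{1/2}\Psi_\ell(F_q)-\nu_n$ and $\mathcal V_n=\{-\nu_n\}$. ∎

Part c) gives the same null law and local power as Theorems 2 and 6 of Felipe et al. (2015).

## 4. Robustness of the significance level

By (11), the hypothesis is affine in $t$ for fixed $b$, and affine in $b$ for fixed $t$. We first bound the distance from a normal vector to the zero set of such a map.

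**Lemma 5.** Let $H\subset\mathbb R^2$ be a hyperbola with perpendicular asymptotes that passes through the origin, both branches included. If $Z$ is standard normal in $\mathbb R^2$, then $\operatorname{dist}^2(Z,H)$ is stochastically dominated by $\chi^2_1$.

**Theorem 6.** Let $\Xi:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R^p$ have the form

$$\Xi(x,y)=Mx+Ny+\Gamma(x,y),$$

with $M,N$ linear and $\Gamma$ bilinear. If $Z$ is standard normal in $\mathbb R^{d_1+d_2}$, then

$$P\{\operatorname{dist}^2(Z,\Xi^{-1}(0))>c\}\le P(\chi^2_{2p-1}>c),\qquad c>0.$$

The first step of the proof writes the normal law as a mixture of lower-dimensional normal laws centred on the zero set. Klartag (2018) used this strategy for complex-analytic sets, by means of stochastic localization. Here two projections suffice.

**Proof.** Adding coordinates on which $\Xi$ does not depend, we may assume $d_1,d_2\ge p$. Write $Z=(Z_1,Z_2)$.

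*Step 1: reduction to $d_1=d_2=p$.* Choose a $p$-dimensional subspace $E_2$ with $E_2^\perp\subset\ker N$. Let $y_0$ be the projection of $Z_2$ on $E_2^\perp$. The map $x\mapsto\Xi(x,y_0)$ is then linear. Choose a $p$-dimensional subspace $E_1=E_1(y_0)$ whose orthogonal complement lies in its kernel. The Gram–Schmidt procedure makes this choice measurable. Let $x_0$ be the projection of $Z_1$ on $E_1^\perp$.

We have $\Xi(x_0,y_0)=0$. Given $(x_0,y_0)$, the vector $Z-(x_0,y_0)$ is standard normal in $E_1\times E_2$. On this space, $(x,y)\mapsto\Xi(x_0+x,y_0+y)$ again has the form in the statement. Restricting the zero set can only increase the distance, so it suffices to treat $d_1=d_2=p$.

*Step 2: the zero set contains a line or a hyperbola through the origin.* If $M$ or $N$ is singular, the zero set contains a line through the origin. Otherwise, consider the quadratic map

$$T(w)=\Gamma(M^{-1}w,N^{-1}w),\qquad w\in\mathbb R^p.$$

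There are a unit vector $w$ and a real number $a$ with $T(w)=aw$. This fact is due to Kaplan and Yorke (1979), and we recall a proof. It is trivial if $p=1$ or if $T$ vanishes at a unit vector. In the remaining case $T/\|T\|$ is a smooth even map of the unit sphere into itself. The preimages of a regular value come in antipodal pairs, so its degree is even. A map without fixed points is homotopic to the antipodal map and has degree $\pm1$. Hence $T/\|T\|$ has a fixed point.

For real $\xi$ and $\eta$ we now have

$$\Xi(\xi M^{-1}w,\ \eta N^{-1}w)=(\xi+\eta+a\xi\eta)\,w.$$

Thus the $p$ equations reduce to one on the plane spanned by the orthogonal vectors $(M^{-1}w,0)$ and $(0,N^{-1}w)$. The solutions form a line if $a=0$, and a hyperbola with perpendicular asymptotes otherwise. In both cases they include the origin.

*Step 3: comparison.* The squared distance from $Z\in\mathbb R^{2p}$ to a line through the origin is $\chi^2_{2p-1}$. The squared distance to the hyperbola is the sum of two independent terms. One is the squared distance to its plane, which is $\chi^2_{2p-2}$. The other is dominated by $\chi^2_1$, by Lemma 5. ∎

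To apply Theorem 6, the estimators of $t$ and $b$ must be asymptotically independent. Under correct specification this is the orthogonality used by Kleibergen (2005) and Guggenberger and Smith (2005). For EL it survives global misspecification.

**Theorem 7.** Let $\ell=EL$. For every $r\ge p$, $K$, $\phi$ and $c>0$,

$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F_K:\ \Psi_\ell(F)=0}P_F(U_n>c)\ \le\ P(\chi^2_{2p-1}>c). \tag{12}$$

**Proof.** Let $F_n\in\mathcal F_K$ satisfy (7). By (10), for any tilting function,

$$\mathrm E[\psi_b\psi_t^T]=-\frac{1}{\mathrm E\omega}\Big\{\mathrm E[\omega^2(h-b)g^T]-\mathrm E[\omega'(h-b)g^T]\,J^{-1}\,\mathrm E[\omega^2gg^T]\Big\}J^{-1}. \tag{13}$$

For EL we have $\omega'=\omega^2$, so (13) vanishes whatever $t_n$ is.

Let $\Sigma_t$ and $\Sigma_b$ be the diagonal blocks of $\Sigma_n$, and put

$$\beta_n(q)=\sqrt n\,\Big(\Sigma_t^{-1/2}\{t(F_q)-t_n\},\ \Sigma_b^{-1/2}\{b(F_q)-b(F_n)\}\Big).$$

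By (11), $\Psi_\ell(F_q)=\Xi_n(\beta_n(q))$ exactly, where $\Xi_n$ is nonrandom and affine in each block. By (7), $\Xi_n(0)=0$. Lemmas 2 and 3 b) give

$$U_n=\operatorname{dist}^2(Z_n,\Xi_n^{-1}(0))+o_p(1).$$

The sets $\Xi_n^{-1}(0)$ need not converge. However, distance functions are 1-Lipschitz. Under an almost sure representation of $Z_n\to Z$, the distances from $Z_n$ and from $Z$ to $\Xi_n^{-1}(0)$ therefore differ by $o(1)$. Theorem 6 applies to each $\Xi_n$, and continuity of the chi-square law gives (12). ∎

The larger critical value is needed only when the data leave identification in doubt. Let $\chi^2_{d,\alpha}$ be the upper $\alpha$-quantile of $\chi^2_d$. Let $\hat B$ be the value of $\mathrm E_QG$ at $F_u$, that is, the sample Jacobian weighted by the EL probabilities at $\theta_0$.

**Corollary 8.** Let $\ell=EL$. Put $\hat d=p$ if $\hat B$ exists and its smallest singular value exceeds $n^{-1/4}$, and $\hat d=2p-1$ otherwise. The test that rejects when $U_n>\chi^2_{\hat d,\alpha}$ has asymptotic level at most $\alpha$, uniformly over the null distributions in $\mathcal F_K$. Its limiting level is exactly $\alpha$ at each such $F$ for which $\mathrm E_QG$ has rank $p$. Under the assumptions of Theorem 4 c), it has the local power of the $\chi^2_p$ test.

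**Proof.** Let $B_n$ be $\mathrm E_QG$ at $F_n$, and let $\sigma_n$ be its smallest singular value. Lemma 2 gives $\hat B=B_n+O_p(n^{-1/2})$. On a subsequence where $\sqrt n\sigma_n$ is bounded, $\hat d=2p-1$ with probability tending to one, and Theorem 7 applies.

By (11) and Lemma 2 b), $\lambda_{\min}(W_n)$ is at least a constant times $\sigma_n^2$. On a subsequence where $\sqrt n\sigma_n\to\infty$, Theorem 4 a) therefore gives the limit $\chi^2_p$, and either critical value is valid. Finally, $P(\hat d=p)\to1$ if $\liminf\sigma_n>0$, which gives the last two claims. ∎

For the other methods, (13) is still negligible when the misspecification is small.

**Theorem 9.** Let $\ell$ be a tilting function or ETEL. Let $\mathcal C\subset\mathcal F_K$ be a class of distributions satisfying (7), such that

$$\inf\{\lambda_{\min}(W(F)):F\in\mathcal C,\ \|t(F)\|\ge\epsilon\}>0\quad\text{for every }\epsilon>0. \tag{14}$$

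For ETEL, assume also that $h$ consists of the entries of some columns of $G$, possibly all or none, and that the other columns are affine in $g$. Then (12) holds with the supremum taken over $\mathcal C$. For a tilting function, (14) is automatic if $h=\operatorname{vec}G$.

**Proof.** Take $F_n\in\mathcal C$. On a subsequence where $\|t_n\|$ is bounded away from zero, use Theorem 4 a). Suppose then that $t_n\to0$. By the mean value theorem, $|\omega^2-\omega'|\,\|Y\|^2$ is at most a constant times $\|t_n\|\Lambda^2$. So (13) tends to zero. For a tilting function, the proof of Theorem 7 now applies.

For ETEL, (5) and (6) give

$$\Psi_{ETEL}=\tilde B^T\kappa,\qquad \tilde B=\mathrm E_QG+\Omega\bar\Omega^{-1}R(G).$$

If a column of $G$ is affine in $g$, the corresponding column of $\tilde B$ is the same at $F_n$ and at every $F_q$. Let $\tilde b$ collect the other columns. By Lemma 2 c), the influence function of $(\kappa,\tilde b)$ differs from $(\psi_t,\psi_b)$ by $o(1)$ in mean square. The proof of Theorem 7 applies with $(\kappa,\tilde b)$ in place of $(t,b)$.

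If $h=\operatorname{vec}G$, the derivative of (11) with respect to $b$ is $I_p\otimes t^T$. By Lemma 2 b), $\lambda_{\min}(W)$ is then at least a constant times $\|t\|^2$. ∎

**Remark 10.** In the design of Felipe et al. (2015), $X\sim\mathcal N(0,\delta)$, $\theta_0=0$, $g=(X,X^2-1)^T$ and $G=(-1,0)^T$. For ET and ETEL, $t=(0,(1-\delta)/(2\delta))^T$, and Condition 1 holds when $\delta>2/3$. Here $\Psi_{ET}=-t_1$ and $\Psi_{ETEL}=-\kappa_1$, and both vanish by symmetry.

The influence function of $t_1$ is nonzero by Lemma 2 b). That of $\kappa_1$ is $-X$ plus a polynomial times $e^{t_2X^2}$, so it is nonzero for $\delta\ne1$. By Theorem 4 a), $U_n\to\chi^2_1$ for both of their misspecified values, $\delta=0.7$ and $\delta=1.3$.

## 5. Unfavourable models

We first show that the additional degrees of freedom are needed. Below, $e_j$ is the $j$th coordinate vector of $\mathbb R^r$, and a *sign* is a variable uniform on $\{-1,1\}$.

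**Theorem 11.** Let $p\ge2$ and $r>p$, and let $\ell$ be a tilting function or ETEL. For all $c,\epsilon_0>0$ there are a model, a constant $K$ and null distributions $F_n\in\mathcal F_K$ such that

$$\liminf_nP_{F_n}(U_n>c)\ge\tfrac12P(\chi^2_{2p-2}>c)+\tfrac12P(\chi^2_{2p-1}>c)-\epsilon_0.$$

Here $g$ and $G$ are bounded, $h=\operatorname{vec}G$, $t_n\to0$, and $\theta_0$ is the unique pseudo-true value for large $n$.

**Proof.** Let $X=(g,G)$, $\theta_0=0$ and $g(X,\theta)=g+G\theta-\|\theta\|^2e_p$. Fix $\mu,\epsilon,\sigma>0$. For $y\in\mathbb R^{p-1}$, define $r\times p$ matrices by their columns:

$$D=(-e_1,\dots,-e_{p-1},\ \epsilon e_{p+1}),\qquad A(y)=\Big(\frac{y_1}{\mu}e_p,\dots,\frac{y_{p-1}}{\mu}e_p,\ \sum_{j<p}y_je_j\Big).$$

Let $\xi\in\mathbb R^r$, $\eta\in\mathbb R^{p-1}$ and $\zeta\in\mathbb R^{r\times p}$ consist of independent signs. Let $F_n$ be the law of

$$g=\xi-n^{-1/2}\mu e_p,\qquad G=n^{-1/2}D+A(\eta)+\sigma\zeta.$$

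For large $n$ the multiplier exists and tends to zero, by the implicit function theorem. Condition 1 holds with $h=\operatorname{vec}G$. By symmetry, $t_n$ and, for ETEL, $\kappa$ are multiples of $e_p$. By independence of $g$ and $G$, $\mathrm E_QG=n^{-1/2}D$ and $R(G)=0$. Since $D^Te_p=0$, hypothesis (7) holds.

*The limit.* Put $(x,y,\tilde y)=\sqrt n\,\mathrm E_q(-\xi,\eta,\zeta)$. By (10), the influence function of $\mathrm E_QG$ is $G-\mathrm EG+o(1)$. Parts c) and d) of Lemma 2 then give, for every $\ell$,

$$n\Psi_\ell(F_q)=(D+A(y)+\sigma\tilde y)^T(\mu e_p+x)+o_p(1).$$

By Lemma 3 c), it suffices to bound from below the distance from $Z$ to the zero set of this polynomial.

Let first $\sigma\to0$ and then $\mu\to\infty$. Every finite limit of zeros satisfies

$$x_j=y_j\ \ (j<p),\qquad \sum_{j<p}x_j^2+\epsilon x_{p+1}=0.$$

Now let $\epsilon\to0$. Every finite limit lies in

$$\mathcal V=\{x_j=y_j=0\ (j<p),\ x_{p+1}\le0\}.$$

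The iterated lower limit of the distances is therefore at least $\operatorname{dist}(Z,\mathcal V)$. The square of this variable is a $\chi^2_{2p-2}$ variable plus the squared positive part of an independent standard normal. Its law is the equal mixture of $\chi^2_{2p-2}$ and $\chi^2_{2p-1}$. Fatou's lemma gives the inequality for suitable $\mu,\epsilon,\sigma$.

*The pseudo-true value.* Let $L(m,\theta)$ be the criterion computed for the vector $m+\xi+(A(\eta)+\sigma\zeta)\theta$. It is smooth near $(0,0)$ and even in $\theta$. It vanishes at $m=0$ together with its gradient in $m$. Hence

$$L(m,\theta)=L(m,0)+O(\|m\|^2\|\theta\|^2).$$

Also, $L(m,0)$ is even in each $m_j$ and has identity Hessian at $0$. So $\partial L(m,0)/\partial m_j=m_j(1+o(1))$ as $m\to0$.

Under $F_n$ the criterion is $L(m_n(\theta),\theta)$, where $m_n(\theta)=-se_p+n^{-1/2}D\theta$, $s=s_0+\|\theta\|^2$ and $s_0=n^{-1/2}\mu$. Since $\|m_n(\theta)\|=O(s)$,

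$$L(m_n(\theta),\theta)-L(m_n(0),0)\ge\tfrac14(s^2-s_0^2)-Cs^2\|\theta\|^2\ge s\|\theta\|^2(\tfrac14-Cs).$$

This is positive for $\theta\ne0$ when $\Theta$ is a small fixed ball and $n$ is large. ∎

With the usual critical value $\chi^2_{p,0.05}$, the worst-case level thus exceeds $0.08$ for $p=2$, $0.13$ for $p=3$ and $0.23$ for $p=5$. It tends to one as $p$ grows.

We now show that Theorem 7 characterizes EL. In particular, (14) cannot be dropped from Theorem 9 for any other tilting function.

**Theorem 12.** Let $\ell$ be ETEL, or a tilting function that is not equal to $1/(1-v)$ on its domain. Fix $p\ge1$. For every $r>p$ there is a model with a family $\mathcal G_r$ of finitely supported null distributions, each in some $\mathcal F_K$, with the following properties. The point $\theta_0$ is the unique pseudo-true value. Only one restriction is false at $\theta_0$, and it does not involve $\theta$. The matrix $\mathrm EG$ has rank $p-1$. Moreover:

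a) There is $c_0>0$, depending only on $\ell$, such that

$$\lim_{r\to\infty}\ \sup_{F\in\mathcal G_r}\ \liminf_nP_F(U_n>c_0r)=1.$$

b) If $\ell$ is ETEL, or $\omega_\lambda$ with $\lambda\ne0$, then for all $r>p$ and $c>0$,

$$\sup_{F\in\mathcal G_r}\ \liminf_nP_F(U_n>c)\ge P(\chi^2_{r-1}>c).$$

**Proof.** *The distributions.* Choose $v_-<0<v_+$ in $I$. Let $g_r$ take these two values, with probabilities such that $\mathrm E[\omega(g_r)g_r]=0$. Let $1_\pm$ be the indicators of the two values, and put

$$w=\frac{\omega(g_r)}{\mathrm E\omega(g_r)},\qquad \dot w=\frac{\omega'(g_r)}{\mathrm E\omega(g_r)},\qquad \epsilon=\frac{(\omega'/\omega^2)(v_+)}{(\omega'/\omega^2)(v_-)}.$$

Let $\xi_1,\dots,\xi_{r-1}$ be independent signs, independent of $g_r$. For $j<p$ put $g_j=\xi_j$. For $p\le j<r$ put

$$g_j=(a_+1_++a_-1_-)\xi_j,\qquad h_j=(2\cdot1_+-1_-)g_j.$$

The constants $a_\pm>0$ are fixed by $\mathrm E[\dot w1_+g_j^2]=1$ and $\mathrm E[\dot w1_-g_j^2]=2$. This gives $\mathrm E[\dot wh_jg_j]=0$. The model, with $\theta_0=0$, is

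$$g_j(X,\theta)=g_j+\theta_j\ \ (j<p),\qquad g_j(X,\theta)=g_j+\theta_ph_j+\theta_p^2\ \ (p\le j<r),\qquad g_r(X,\theta)=g_r.$$

At $\theta_0$ we have $t=e_r$ and $dQ=w\,dF$, and Condition 1 holds for some $K$. Symmetry in the signs gives (7).

Note that $\mathrm E[w\,g(X,\theta)]=0$ only for $\theta=0$. For a tilting function, taking $t=e_r$ shows that $L_\omega(\theta,F)\ge L_\omega(0,F)$, and equality requires that equation. For ETEL, the restriction on $g_r$ fixes the tilted law of $g_r$. The Kullback–Leibler divergence is at least that between the two laws of $g_r$, with equality only if the tilted density is $w$. In both cases $0$ is the unique pseudo-true value.

*Expansion of the hypothesis.* For $j<p$, (10) shows that $t_j(F_q)$ is a nonzero multiple of $\mathrm E_q[w\xi_j]$, up to $O_p(n^{-1})$. For $p\le j<r$ put $N_j^\pm=\mathrm E_q[w1_\pm g_j]$. Up to $O_p(n^{-1})$, (10) gives

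$$t_j=-\tfrac13(N_j^++N_j^-),\qquad b_j=2N_j^+-N_j^-.$$

For a tilting function, $\Psi_\omega=(t_1,\dots,t_{p-1},\sum_{j=p}^{r-1}b_jt_j)^T$.

For ETEL, $\kappa(F)$ is a multiple of $e_r$. Since $g_r$ has only two values, $R(1)=R(g_r)=0$ implies $1-g^T\kappa(F)=1/w$. Let $j<r$, and let $f$ be $g_j$ or $h_j$. Formula (10) and symmetry give, at $F_q$,

$$R(f)=\mathrm E[wfg_j]\,\kappa_j-\mathrm E[fg_j]\,t_j+O_p(n^{-1}).$$

The left side is zero for $f=g_j$. Thus $\kappa_j=t_j+O_p(n^{-1})$ for $j<p$. For ETEL, $\dot w=w$ and $\epsilon=w_-/w_+$, where $w_\pm$ are the two values of $w$. For $p\le j<r$ we obtain, up to $O_p(n^{-1})$,

$$\kappa_j=\frac{2+\epsilon}{3w_-}\,t_j,\qquad R(h_j)=\frac{2(1-\epsilon)}{w_-}\,t_j.$$

We substitute these expressions in (5). In both cases, the last coordinate of $\Psi_\ell(F_q)$ is a nonzero constant times

$$\sum_{j=p}^{r-1}(N_j^++N_j^-)(c_+N_j^++c_-N_j^-)+o_p(n^{-1}). \tag{15}$$

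Here $(c_+,c_-)=(2,-1)$ for a tilting function, and $(c_+,c_-)=(2+4\epsilon,\ \epsilon-4)$ for ETEL.

*The limit.* The variables $w\xi_j$ $(j<p)$ and $w1_\pm g_j$ $(p\le j<r)$ are centred and uncorrelated. The variances of $w1_+g_j$ and $w1_-g_j$ are in the ratio $1:2\epsilon$. At $q=u$, the two factors in (15) therefore have correlation

$$\varrho=\frac{c_++2\epsilon c_-}{\sqrt{(1+2\epsilon)(c_+^2+2\epsilon c_-^2)}}.$$

The numerator is $2(1-\epsilon)$ for a tilting function and $2(1-\epsilon)^2$ for ETEL.

After standardization and a rotation, the quadratic form in (15) is proportional to $(1+\varrho)\|x\|^2-(1-\varrho)\|y\|^2$, with $x,y\in\mathbb R^{r-p}$. Computing the distance to its zero set, Lemma 3 c) yields $\liminf_nP(U_n>c)\ge P(U_*>c)$, where

$$U_*=\chi^2_{p-1}+\tfrac12\Big(\sqrt{1+\varrho}\ \chi_{r-p}-\sqrt{1-\varrho}\ \chi'_{r-p}\Big)^2.$$

The three variables are independent, and $\chi_{r-p},\chi'_{r-p}$ are square roots of $\chi^2_{r-p}$ variables.

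If $\epsilon=1$ for every choice of $v_\pm$, then $\omega'/\omega^2$ is constant, hence equal to $1$, and $\omega(v)=1/(1-v)$. So we can choose $\epsilon\ne1$, and then $\varrho\ne0$. As $r\to\infty$, $U_*/r$ tends in probability to $1-\sqrt{1-\varrho^2}>0$. This proves a).

By (2), for $\lambda\neq0$ we can let $\epsilon$ tend to $0$ or to $\infty$. For ETEL we can let $\epsilon\to0$. In each case $|\varrho|\to1$, so $U_*$ tends in law to $\chi^2_{r-1}$. This proves b). ∎

Let $d_\ell(p,r)$ be the least positive integer $d$ such that (12) holds with $\chi^2_d$ on the right, for all models and all $K$ and $c$.

**Corollary 13.** For $r>p$ and every $\phi$, the following holds.

| Method defining the pseudo-true value | $d_\ell(p,r)$ |
|---|---|
| EL | exactly $2p-1$ |
| Cressie–Read with $\lambda\ne0$, including ET | between $\max\{2p-1,r-1\}$ and $r+p$ |
| ETEL | at least $\max\{2p-1,r-1\}$ |
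| Any tilting function other than $1/(1-v)$ | unbounded in $r$ |

**Proof.** After Theorems 7, 11 and 12, only the upper bound $r+p$ remains. Apply Lemma 3 b) to $(t,b)$, centred at $F_n$ and standardized by $\Sigma_n^{-1/2}$. By (11), the null set contains the image of

$$\{t=t_n,\ A_2(b-b(F_n))^Tt_n=0\}.$$

This image is a linear subspace of codimension at most $r+p$. ∎

## 6. Conclusion

For the statistics (8), the worst-case degrees of freedom found above do not depend on the divergence $\phi$ used for testing. They depend strongly on the method that defines the pseudo-true value. Under Condition 1, the identity $\omega'=\omega^2$ makes EL the only method considered here whose worst case is free of the number of restrictions, and $2p-1$ is the exact integer for overidentified models. Corollary 8 attains uniform validity without losing local power in the regular case. For unbounded estimating functions with exponential moments, ET and ETEL remain available under the conditions of Theorem 9.

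Like other tests of a first-order condition, these tests do not distinguish the global minimizer from other stationary points. For $p\ge2$, the worst-case tail for EL lies between that of $\chi^2_{2p-1}$ and that of the equal mixture of $\chi^2_{2p-2}$ and $\chi^2_{2p-1}$. Its exact form is not determined here.

## Appendix

**Proof of Lemma 2.** a) Consider functions $f(X,s)=a(s^Tg)Y_jY_k$, where $a$ is $1$, $\omega$ or, for ETEL, $v\mapsto\int_0^1e^{\tau v}d\tau$. For $\|s-t_n\|\le1/K$, such a function and its first two derivatives in $s$ are bounded by $\Lambda$. Taylor's formula and (9) give

$$\mathrm E_qf(s)=\mathrm E_qf(t_n)+\mathrm E[\partial_sf(t_n)](s-t_n)+O_p\big(n^{-1/2}\|s-t_n\|+\|s-t_n\|^2\big). \tag{16}$$

Apply this to $f=\omega(s^Tg)g$. Here $\mathrm E_qf(t_n)=O_p(n^{-1/2})$, and $\lambda_{\min}(J)\ge1/K$. If $C_1$ is large, then with probability as close to one as we wish, $(s-t_n)^T\mathrm E_qf(s)>0$ on the sphere $\|s-t_n\|=C_1n^{-1/2}$, for all $q\in\mathcal Q_n(C)$.

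The convex function $\mathrm E_q\rho(s^Tg)$ then has a minimum inside this sphere. With probability tending to one the observed values of $g$ span $\mathbb R^r$. So $t(F_q)$ is unique, and it is continuous in $q$ by the implicit function theorem. Equation (16) gives $t(F_q)=t_n+\mathrm E_q\psi_t+O_p(n^{-1})$.

Substituting back in (16) shows that each $\mathrm E_qf(t(F_q))$ is linearizable. All the listed functionals are obtained from these and $t$ by sums, products, and inversion of $\mathrm E\omega$ and, for ETEL, of $\Omega$. The inverses are bounded by Condition 1. The product and quotient rules give a), including (10).

b) By (10), $(\psi_t,\psi_b)$ is a block triangular linear image of $\omega\cdot(g,h-b)$. This map and its inverse are bounded. The covariance of $\omega\cdot(g,h-b)$ is bounded above and below by Condition 1 ii) and iii).

c) If $t_n\to0$, then $\mathrm Eg\to0$, and both $\Omega$ and $\bar\Omega$ equal $\mathrm E\,gg^T+o(1)$. From $\kappa=\Omega^{-1}\bar\Omega t$ we get $\kappa\to0$ and $\psi_\kappa=\psi_t+o(1)$. Next,

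$$R(h)=\mathrm Eh-b+\mathrm E_Q[hg^T]\kappa\to0.$$

Its influence function is $h-\mathrm Eh-\psi_b+\mathrm E[hg^T]\psi_t+o(1)$, which is $o(1)$ by (10). All these errors are in mean square.

d) By (3), $\mathrm E[\{\omega(t_n^Tg)-1\}t_n^Tg]=-t_n^T\mathrm Eg\to0$. The function $(\omega(v)-1)v$ is nonnegative, and bounded away from zero outside each neighbourhood of $0$. Hence $t_n^Tg\to0$ in probability. Uniform integrability and Condition 1 iii) give $t_n\to0$. Expanding (3),

$$0=\mathrm Eg+\mathrm E[gg^T]t_n+O(\|t_n\|^2).$$

Also $\psi_t=-(\mathrm E\,gg^T)^{-1}(g-\mathrm Eg)+o(1)$ in mean square. Together with (9), these facts prove the expansion of $t$. That of $\kappa$ follows from (6) and c). ∎

**Proof of Lemma 3.** Put $\varepsilon_i=nq_i-1$ and $\psi_i=\psi(X_i)$. Then $\mathcal D(q)=\sum_if(\varepsilon_i)$, where

$$f(\varepsilon)=\frac{2(1+\varepsilon)}{\phi''(1)}\,\phi\Big(\frac1{1+\varepsilon}\Big).$$

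This function is convex and $f(\varepsilon)\sim\varepsilon^2$ at $0$. So it is at least a constant times $\min\{\varepsilon^2,|\varepsilon|\}$. The moment assumptions give $\max_i\|\psi_i\|=o_p(\sqrt n)$ and $n^{-1}\sum_i\psi_i\psi_i^T\to I$ in probability.

a) The lower bound on $f$ proves the inclusion. We have $z(q)-Z_n=n^{-1/2}\sum_i\varepsilon_i\psi_i$. For fixed $\delta>0$, the terms with $|\varepsilon_i|>\delta$ contribute at most $n^{-1/2}\max_i\|\psi_i\|\,C'/\delta=o_p(1)$. The contribution of the other terms has squared norm at most

$$(1+o_p(1))\sum_{|\varepsilon_i|\le\delta}\varepsilon_i^2\le(1+o_p(1))\,\mathcal D(q)\sup_{0<|\varepsilon|\le\delta}\frac{\varepsilon^2}{f(\varepsilon)}.$$

Now let $\delta\to0$.

b) For $\|v\|\le C$, define $q(v)$ by $\varepsilon_i=n^{-1/2}v^T(\psi_i-\mathrm E_u\psi)$. With probability tending to one, these are positive probability vectors in $\mathcal Q_n(2C^2)$. Uniformly in $v$,

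$$\mathcal D(q(v))=\|v\|^2+o_p(1),\qquad \beta_n(q(v))=Z_n+v+\eta_n(v),$$

where $\eta_n$ is continuous and $o_p(1)$.

Let $z\in\mathcal V_n$ with $\|z-Z_n\|\le C-1$. Brouwer's theorem, applied to $v\mapsto z-Z_n-\eta_n(v)$, gives $v=z-Z_n+o_p(1)$ with $\beta_n(q(v))=z$. Since $\operatorname{dist}(Z_n,\mathcal V_n)=O_p(1)$ and $C$ is arbitrary, $U_n\le\operatorname{dist}^2(Z_n,\mathcal V_n)+o_p(1)$. In particular $U_n=O_p(1)$. Part a), applied to a near minimizer in (8), gives the reverse inequality.

c) On the event $\{U_n\le c\}$, choose $q$ with $\Psi_\ell(F_q)=0$ and $\mathcal D(q)\le c+1/n$. Then $z(q)=O_p(1)$ and $\Xi(z(q))=o_p(1)$. By continuity and compactness, $\operatorname{dist}(z(q),\Xi^{-1}(0))=o_p(1)$. By a), $\operatorname{dist}^2(Z_n,\Xi^{-1}(0))\le c+o_p(1)$ on this event. The portmanteau theorem completes the proof. ∎

**Proof of Lemma 5.** In suitable orthonormal coordinates, $H=\{f=0\}$ with

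$$f(z)=z_1^2-z_2^2+2a^Tz,\qquad a_1>a_2\ge0.$$

The set $\{f>0\}$ is the union of two open convex sets, neither containing the origin.

Fix $0<\delta<s$. Let $\mathcal A_\pm$ be the set of points of the circle $\|z\|=s$ with $\pm f(z)>0$ and $\operatorname{dist}(z,H)\ge\delta$. These two sets are compact. We show that their union has angular measure at most $4\arccos(\delta/s)$. This is the corresponding measure for a line through the origin. Points with $\|z\|<\delta$ are within $\delta$ of both curves, so integration over $s$ will prove the lemma.

Suppose first that $\mathcal A_-$ is empty. Each convex component of $\{f>0\}$ lies in a half-plane bounded by a line through the origin. The points of $\mathcal A_+$ in that component are at distance at least $\delta$ from this line. They therefore have measure at most $2\arccos(\delta/s)$, and the bound follows.

Suppose next that both sets are nonempty. The circle then contains two disjoint open arcs that avoid $\mathcal A_+\cup\mathcal A_-$ and have one endpoint in each set. The chord of each arc crosses $H$, so its length is at least $2\delta$. The union thus has measure at most

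$$2\pi-4\arcsin(\delta/s)=4\arccos(\delta/s).$$

It remains to show that $\mathcal A_+$ is nonempty whenever there is a point $z^-\in\mathcal A_-$. We use the S-lemma (Pólik and Terlaky (2007)). It states that if a quadratic polynomial $f$ is positive somewhere, and a quadratic polynomial $f_1$ is nonnegative on $\{f\ge0\}$, then $f_1-\nu f\ge0$ everywhere for some $\nu\ge0$.

Take $f_1(z)=\|z-z^-\|^2-\delta^2$. With $y=z^-+\nu a$ and $k=s^2-\delta^2$, we get

$$(1-\nu)z_1^2+(1+\nu)z_2^2-2y^Tz+k\ge0\quad\text{for all }z.$$

Equivalently, $\nu\le1$ and $y_1^2/(1-\nu)+y_2^2/(1+\nu)\le k$. If $\nu=1$, then $y_1=0$ and we read $0/0$ as $0$.

Let $y^*=(\max_j|y_j|,\min_j|y_j|)^T$ and $z^*=y^*+\nu a$. By rearrangement,

$$\frac{(y_1^*)^2}{1+\nu}+\frac{(y_2^*)^2}{1-\nu}\le k,\qquad a^Ty^*\ge|a^Ty|.$$

The second inequality gives $\|z^*\|\ge\|y-\nu a\|=s$. The first gives

$$\|z\|^2-2z^Tz^*+k+\nu f(z)\ge0\quad\text{for all }z.$$

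Hence $2z^Tz^*\le\|z\|^2+k$ on $\{f\le0\}$. The right side is positive, so the inequality remains true with $z^+=sz^*/\|z^*\|$ in place of $z^*$. It then says that $\|z-z^+\|\ge\delta$ whenever $f(z)\le0$. Thus $z^+\in\mathcal A_+$. ∎
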